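# The Computational Threshold of an Arbitrary Planted Induced Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a known graph $\Gamma$ on $k$ vertices, planted as an induced subgraph of $\mathcal G(n,q)$ with $q$ fixed. Efficient detection is believed to begin at $k\approx\sqrt n$ for a clique, and only at $k\approx n$ for a random $\Gamma$. We determine the threshold exponent of *every* $\Gamma$ from its signed subgraph counts of bounded size. Above the threshold, a polynomial-time test succeeds. Below it, all polynomials of bounded treewidth fail, even at degree $n^{\Omega(1)}$. Every exponent between $1/2$ and $1$ occurs. We then compute the threshold of the Paley graph. For almost every prime it is $k\approx n^{5/8}$, it is attained by counting signed five-cliques, and the lower bound holds for all polynomials of degree up to $c\log^2n$. This follows from a sharp bound on character sums: every graph with $v$ vertices, none isolated, has signed count at most $v^{3v}p^{4v/5}$ in the Paley graph of order $p$.

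## 1 Introduction

A planted clique in a dense random graph is statistically visible at logarithmic size, but known efficient algorithms need size of order $\sqrt n$. Huleihel [14] replaced the clique by an arbitrary induced subgraph and asked which property of that subgraph governs the computational difficulty. The answer has been known for structures whose edge density differs from that of the background, and for uniformly random structures. We treat all structures.

### 1.1 Problem Setup

Fix $q\in(0,1)$, and let $\Gamma$ be a graph on $[k]$, $k\le n$, known to the statistician. To sample from $\mathcal G(n,q,k,\Gamma)$, choose a uniformly random injection $[k]\to[n]$ and copy the edges and non-edges of $\Gamma$ onto its image. Every other pair is joined independently with probability $q$. We test
$$\mathcal H_0:G\sim\mathcal G(n,q)\qquad\text{vs.}\qquad\mathcal H_1:G\sim\mathcal G(n,q,k,\Gamma).$$

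**Definition 1 (Strong detection).** A possibly randomized test achieves *strong detection* if the sum of its two error probabilities tends to zero as $n\to\infty$.

The signed adjacency matrix of $G$ has off-diagonal entries $\mathbf A_{ij}=(\mathbb 1[ij\in G]-q)/\sqrt{q(1-q)}$. Let $\mathbf M$ be the corresponding matrix of $\Gamma$. For a graph $H$ and a symmetric $m\times m$ matrix $\mathbf Z$, define the *signed count*
$$t(H,\mathbf Z)=\sum_{\phi:V(H)\hookrightarrow[m]}\ \prod_{ab\in H}\mathbf Z_{\phi(a)\phi(b)},\qquad t(H)=t(H,\mathbf M),$$
where the sum is over injections. A *pattern* is a nonempty graph without isolated vertices.

**Definition 2 (Detection range).** For a pattern $H$ and an integer $r$, let
$$\mathsf N(H)=|t(H)|^{2/v(H)},\qquad \mathsf N_r=\max\Big\{k,\ \max_{\text{patterns }H:\ v(H)\le r}\mathsf N(H)\Big\}.$$

Planting shifts the mean of $t(H,\mathbf A)$ by $t(H)$, while its null fluctuations have order $n^{v(H)/2}$. Thus $\mathsf N(H)$ is the host size at which the two are comparable.

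### 1.2 Connection to the Literature and Motivation

**Induced planting.** Huleihel [14] gave a low-degree lower bound for every $\Gamma$ with $k\le n^{1/2-\epsilon}$, together with tests operating at $k\approx\sqrt n$. The discussion there attributes this scale to all structures. However, the guarantees for those tests require $|e(\Gamma)-q\binom k2|$ to be large.

Abram et al. [1] conjectured that a random $\Gamma$ stays hidden up to $k=n^{1-\epsilon}$, and built cryptographic protocols on this conjecture. Bogdanov, Jones, Rosen and Zadik [5] confirmed it for polynomials of degree $o((\log n/\log\log n)^2)$. Their proof averages over $\Gamma$, so it does not apply to a prescribed graph.

**Union planting.** If the edges of $\Gamma$ are merely added to the background, stars are optimal among constant-degree statistics, by a theorem of Yu, Zadik and Zhang [24]; see also [10]. In that model all Fourier coefficients of the likelihood ratio are nonnegative. In the induced model they are signed sums, and the threshold depends on their cancellation. Bangachev and Bresler [3] compare similarly normalized signed counts for block models.

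**Character sums.** Signed counts in Paley graphs are multivariate character sums. Related sums were estimated for small patterns by Kunisky and Yu [16]. The polynomials involved are highly singular, so square-root cancellation theorems such as [15] do not apply, and the nonresonance conditions of [7] generally fail. Deriving cancellation from the vanishing of low-degree cohomology is an established strategy; see Ma [18] for recent results over function fields. We use the modular method of Cohen–Orlik [8] and Papadima–Suciu [23], which Măcinic and Papadima [19] applied to graphic arrangements in degree one. We need vanishing in a range of degrees linear in the number of vertices.

### 1.3 Main Contributions

- **General structures.** The following is the computational question raised in [14, Question 3].

  **Question 1.** *Which property of $\Gamma$ determines whether it can be detected efficiently?*

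  The answer is the sequence $\mathsf N_r$. If $\mathsf N_r\ge n^{1+\epsilon}$, detection takes time $n^{O(r)}$. If $\mathsf N_r\le n^{1-\epsilon}$, polynomials of treewidth $\Omega(r)$ and degree $n^{\Omega(1)}$ fail. The main step is a deterministic inequality that controls large patterns by small ones.

- **An explicit structure.**

  **Question 2.** *Can a natural explicit graph hide beyond $\sqrt n$, and how far?*

  The Paley graph hides up to $n^{5/8}$, and for almost every prime no further. To our knowledge, this is the first explicit family whose threshold is determined and lies strictly between those of the clique and the random graph.

Our lower bounds are unconditional statements about polynomials. As usual, they are evidence of hardness for general algorithms and not a proof of it.

### 1.4 Notation and Paper Organization

We write $v(H)$, $e(H)$ and $\alpha(H)$ for the number of vertices, the number of edges and the independence number of $H$. The vertex cover number is $\tau(H)=v(H)-\alpha(H)$. Deleting $b$ vertices lowers $\tau$ by at most $b$. Falling factorials are denoted $(n)_v$, and logarithms are natural. Section 2 states the results, Section 3 proves them, and Section 4 lists open problems.

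## 2 Main Results

### 2.1 Computationally Efficient Detection Algorithms

For general $\Gamma$, the variance of a signed count under $\mathcal H_1$ involves counts of larger patterns, which its mean does not control. We avoid the variance by randomizing the input and using anti-concentration.

Let $g$ be a standard Gaussian with density $\varphi$. Choose $z$ with $\mathbb P(g>z)=q$, and put $\rho=\varphi(z)/\sqrt{q(1-q)}$.

**Signed $H$-count test.** Let $v=v(H)$.

1. Independently for each pair $ij$, draw $\mathbf Z_{ij}$ from the law of $g$, conditioned on $g>z$ if $ij\in G$ and on $g\le z$ otherwise.
2. Set $\sigma=(v!\,n^v)^{1/2}$ and $\mu=\rho^{e(H)}|t(H)|$.
3. Decide $\mathcal H_1$ if and only if $|t(H,\mathbf Z)|>\sqrt{\sigma\mu}$.

The test uses $n^{v+O(1)}$ arithmetic operations.

**Theorem 1 (Signed count test).** *The test achieves strong detection in each of the following cases:*

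*(a) $H$ is a fixed pattern and $\mathsf N(H)/n\to\infty$;*

*(b) $e(H)=o((\log n/\log\log n)^2)$ and $\mathsf N(H)\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$.*

### 2.2 Computational Limits for General Structures

**Basics of the low-degree method.** The monomials $\prod_{ij\in E}\mathbf A_{ij}$, for $E\subseteq\binom{[n]}2$, form an orthonormal basis under $\mathcal H_0$. The *degree* of a polynomial is the largest $|E|$ in its expansion. Its *treewidth* is the largest treewidth of such a graph $E$. Following the low-degree framework [12], we say that a class of polynomials *fails* if
$$\sup_f\frac{|\mathbb E_{\mathcal H_1}f-\mathbb E_{\mathcal H_0}f|}{\sqrt{\operatorname{Var}_{\mathcal H_0}f}}\to0,\tag{1}$$
where $f$ ranges over its nonconstant members.

Treewidth governs the cost of computing with these polynomials. Color coding [2] handles a pattern with $v$ vertices and treewidth $w$ in time $2^{O(v)}n^{O(w)}$. This is how statistics of logarithmic degree are turned into polynomial-time algorithms [13]. The tree and cycle counts that model message passing and spectral methods have treewidth at most two.

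Put $\beta=(1-2q)/\sqrt{q(1-q)}$ and $\kappa=1+|\beta|$.

**Theorem 2 (Small patterns control large ones).** *Let $\Gamma$ be any graph, and let $H$ be a pattern with $v$ vertices and treewidth less than $w$. For every $r\ge4w$,*
$$\mathsf N(H)\le\kappa^{2w}(v+1)^5\,\mathsf N_r^{\,1+16w/r}.$$

Here $r$ does not depend on $v$. This gives matching bounds for every structure.

**Theorem 3 (Computational threshold).** *Fix $\epsilon\in(0,1)$, let $r=o(\log n/\log\log n)$, and let $\Gamma$ be arbitrary.*

*(a) If $\mathsf N_r\ge n^{1+\epsilon}$, then strong detection is possible in time $n^{O(r)}$.*

*(b) If $\mathsf N_r\le n^{1-\epsilon}$, then polynomials of degree at most $n^{\epsilon/20}$ and treewidth less than $\lfloor\epsilon r/32\rfloor$ fail.*

Consider any sequence of structures with $k\to\infty$. After passing to a subsequence, all the limits $\theta_r=\lim\log\mathsf N_r/\log k$ exist. Define
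$$\theta(\Gamma)=\sup_r\theta_r\in[1,2].$$
Applying Theorem 3 with a large constant $r$ shows that the threshold is at $k=n^{1/\theta(\Gamma)}$.

**Corollary 1.** *Let $n=k^{\gamma+o(1)}$. If $\gamma<\theta(\Gamma)$, then strong detection is possible in polynomial time. If $\gamma>\theta(\Gamma)$, there is $\delta>0$ such that, for every fixed $w$, polynomials of treewidth at most $w$ and degree at most $n^\delta$ fail.*

### 2.3 The Paley Graph

Let $q=1/2$, let $p\equiv1\pmod4$ be prime, and let $\chi$ be the quadratic character of $\mathbb F_p$. The Paley graph has $k=p$ and $\mathbf M_{xy}=\chi(x-y)$, so
$$t(H)=\sum_{x_1,\dots,x_v\in\mathbb F_p\ \text{distinct}}\ \prod_{ab\in H}\chi(x_a-x_b).$$

Its signed edge count is zero. The two-edge path has $t=-p(p-1)$ and detects when $p\gg n^{3/4}$. The four-cycle has $t=-p(p-1)(p-3)$ and detects when $p\gg n^{2/3}$. We will see that $t(K_5)$ typically has order $p^4$, which is better still. The next theorem shows that no pattern improves on that exponent.

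**Theorem 4 (Character sums).** *For every pattern $H$ with $v$ vertices and independence number $\alpha$,*
$$|t(H)|\le v^{3v}\,p^{\,v-\max\{(v-\alpha)/4,\ (v+\alpha)/6\}}\le v^{3v}p^{4v/5}.$$

No treewidth restriction is imposed, so the resulting lower bound covers all polynomials of low degree.

**Theorem 5 (Paley threshold).** *Let $\Gamma$ be the Paley graph of order $p\le n$.*

*(a) If $p\le n^{5/8-\epsilon}$ for a fixed $\epsilon>0$, then all polynomials of degree at most $(\epsilon\log n)^2/16$ fail.*

*(b) Outside a set of primes of relative density zero, the signed $K_5$-count test achieves strong detection whenever $p\ge n^{5/8}\log n$. Along these primes, $\theta(\Gamma)=8/5$.*

In particular, the constant $4/5$ in Theorem 4 is optimal.

### 2.4 Further Discussion

The formula for $\theta(\Gamma)$ involves infinitely many patterns. In contrast with the union model, this cannot be avoided by restricting to stars, or to any one family of bounded treewidth. That follows from Theorem 3(b) and the second statement below.

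**Proposition 1.** *Let $q=1/2$. Every number in $[1,2]$ equals $\theta(\Gamma)$ for some sequence of structures. Moreover, for every $r$ there is a sequence with $\theta_r=1$ and $\theta(\Gamma)=2$.*

## 3 Proofs

### 3.1 Proof of Theorem 1

Write $h=e(H)$. Under $\mathcal H_0$ the entries of $\mathbf Z$ above the diagonal are independent standard Gaussians. Hence $\mathbb E\,t(H,\mathbf Z)^2=(n)_v|\mathrm{Aut}(H)|\le\sigma^2$, and the Type I error is at most $\sigma/\mu$.

Under $\mathcal H_1$, condition on the embedding. The entries are again independent, and each is a Gaussian or a Gaussian conditioned on a half-line. Their joint law is therefore log-concave. Their means are given by $\rho\mathbf M$ inside the planted set and are zero elsewhere. Since $H$ has no isolated vertices, $\mathbb E\,t(H,\mathbf Z)=\rho^ht(H)$.

The Carbery–Wright inequality [6, Theorem 8] states that a polynomial $f$ of degree at most $h$, under any log-concave law, satisfies
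$$\mathbb P(|f|\le\eta\,\mathbb E|f|)\le Ch\,\eta^{1/h},$$
with $C$ an absolute constant. Since $\mathbb E|t(H,\mathbf Z)|\ge\mu$, the Type II error is at most
$$Ch\,(\sigma/\mu)^{1/(2h)}\le Ch\,\rho^{-1/2}\big(vn/\mathsf N(H)\big)^{v/(4h)}.$$

In case (a), the right side tends to zero. In case (b), we have $\sqrt h\le v\le2h$, so the right side is $O(h\,n^{-\epsilon/(8\sqrt h)})=o(1)$. In both cases it follows that $\sigma/\mu\to0$ as well. ∎

### 3.2 Proof of Theorem 2

We cut $H$ into small pieces, decouple the pieces by a random coloring, and bound each piece by gluing it to a copy of itself. For $i\ne j$ we have $\mathbf M_{ij}^2=1+\beta\mathbf M_{ij}$, and hence $|\mathbf M_{ij}|\le\kappa$.

**Cutting.** Take a rooted tree decomposition of $H$ with bags of size at most $w$, in which each node has at most three neighbors. Charge each vertex of $H$ to the highest node whose bag contains it. Set $s=r/2-w\ge r/4$.

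Repeatedly mark a lowest node whose remaining subtree is charged more than $s$ vertices, and discard that subtree. At most $v/s$ nodes are marked. Each component of the original tree with the marked nodes removed is charged at most $s$ vertices.

Let $X$ be the union of the marked bags. For each component, split the vertices in its bags into the set $P_j$ outside $X$ and the set $B_j$ inside $X$. Keep the components $j=1,\dots,m$ with $P_j\neq\emptyset$. The sets $P_j$ partition $V(H)\setminus X$, and all neighbors of $P_j$ lie in $P_j\cup B_j$.

A vertex of $P_j\cup B_j$ is either charged to its component or lies in the marked bag directly above it. Each vertex of $B_j$ lies in a marked bag adjacent to the component. Therefore
$$|P_j|+|B_j|\le r/2,\qquad |X|+\sum_j|B_j|\le\frac{4wv}{s}\le\frac{16wv}{r}.\tag{2}$$

**Decoupling.** Color the elements of $[k]$ independently and uniformly with the $L=m+1$ colors $0,\dots,m$. Let $H_j$ consist of the edges meeting $P_j$. For an injection $\zeta:B_j\hookrightarrow[k]$, define
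$$R_j(\zeta)=\sum_\phi\mathbb 1[\phi(P_j)\text{ has color }j]\prod_{ab\in H_j}\mathbf M_{\phi(a)\phi(b)},$$
where $\phi$ ranges over the injective extensions of $\zeta$ to $P_j\cup B_j$. Images of different colors are automatically disjoint, so
$$t(H)=L^v\,\mathbb E\sum_{\xi:X\hookrightarrow[k]}\mathbb 1[\xi(X)\text{ has color }0]\prod_{ab\in H[X]}\mathbf M_{\xi(a)\xi(b)}\prod_{j=1}^mR_j(\xi|_{B_j}).$$

A function of degree $d$ in independent uniform $L$-valued variables satisfies $\|f\|_u\le(uL)^{d/2}\|f\|_2$ for $u\ge2$, by hypercontractivity [20, Theorem 10.21]. The function $R_j(\zeta)$ has degree at most $|P_j|$. Hölder's inequality, followed by this estimate with $u=L$, gives
$$|t(H)|\le L^{2v}\kappa^{e(H[X])}k^{|X|}\prod_j\max_\zeta\|R_j(\zeta)\|_2.\tag{3}$$

**Gluing.** Fix $j$ and write $d=|P_j|$, $b=|B_j|$. We bound $\max_\zeta\|R_j(\zeta)\|_2^2$ by $\sum_\zeta\mathbb ER_j(\zeta)^2$. Expand the square, and group the pairs of extensions according to which of their values coincide. The coincidences form a partial matching between two copies of $P_j$, and there are at most $(d+1)^d$ such matchings.

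A matching with $u$ pairs contributes exactly $L^{-(2d-u)}t(J)$. Here $J$ is the multigraph obtained by gluing two copies of $H_j$ along $B_j$ and the matched pairs. It has $b+2d-u\le r$ vertices.

Apply $\mathbf M_{ii'}^2=1+\beta\mathbf M_{ii'}$ to each double edge of $J$. This expresses $t(J)$ as a combination of counts $t(J')$ of simple graphs on the same vertices, with coefficients of total absolute value at most $\kappa^{e(H_j)}$. A vertex belonging to only one copy meets no double edge, so it never becomes isolated. Hence $J'$ has $i\le b+u$ isolated vertices. Since $k\le\mathsf N_r$,
$$|t(J')|\le k^i\,\mathsf N_r^{(b+2d-u-i)/2}\le\mathsf N_r^{\,b+d}.$$

Thus $\|R_j(\zeta)\|_2^2\le(d+1)^d\kappa^{e(H_j)}\mathsf N_r^{\,b+d}$. Substituting into (3),
$$|t(H)|\le(v+1)^{5v/2}\kappa^{e(H)}\,\mathsf N_r^{(v+|X|+\sum_j|B_j|)/2}.$$
The theorem follows from (2) and $e(H)\le wv$. ∎

### 3.3 Proof of Theorem 3

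For (a), note that $\mathsf N_r>k$, so the maximum defining $\mathsf N_r$ is attained by a pattern. Enumeration finds that pattern in time $2^{r^2}n^{r+O(1)}=n^{O(r)}$. It has at most $r^2$ edges, so Theorem 1(b) applies.

For (b), consider a pattern $H$ with $v$ vertices. There are $(n)_v/|\mathrm{Aut}(H)|$ basis monomials of shape $H$, and each has mean $t(H)/(n)_v$ under $\mathcal H_1$. By orthonormality, for the polynomials supported on a family $\mathcal F$ of patterns, the square of the supremum in (1) equals
$$\sum_{H\in\mathcal F}\frac{t(H)^2}{(n)_{v(H)}|\mathrm{Aut}(H)|}\le\sum_{H\in\mathcal F}\Big(\frac{3\,\mathsf N(H)}n\Big)^{v(H)}.\tag{4}$$
The sums are over isomorphism classes, and we used $(n)_v\ge(n/3)^v$.

There are at most $(4\cdot3^w)^v$ classes with $v$ vertices and treewidth less than $w$. To see this, take a chordal completion with cliques of size at most $w$, and a perfect elimination order. Let the parent of a vertex be its first later neighbor. The later neighbors of the vertex are then among its parent and the parent's later neighbors, which form a list of at most $w$ ancestors. So $H$ is determined by a rooted forest (at most $4^v$ choices) and a word of length $w$ at each vertex. The word records whether each candidate is a non-neighbor, a neighbor only in the completion, or a neighbor in $H$.

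Take $w=\lfloor\epsilon r/32\rfloor=o(\log n)$ and $D=n^{\epsilon/20}$. Then $\mathsf N_r^{1+16w/r}\le n^{1-\epsilon/2}$, and a pattern with at most $D$ edges has at most $2D$ vertices. By Theorem 2, the sum (4) is at most
$$\sum_{v\ge2}\Big(12\,(3\kappa^2)^w(2D+1)^5n^{-\epsilon/2}\Big)^v=\sum_{v\ge2}\big(n^{-\epsilon/4+o(1)}\big)^v=o(1).\qquad∎$$

### 3.4 Proof of Theorem 4

We reduce the problem to the vanishing of cohomology of explicit complexes in characteristic two. We then prove two vanishing ranges, one for each exponent in the theorem. A complex *vanishes below $h$* if its cohomology is zero in every degree $i<h$.

**From character sums to linear algebra.** Let $F$ be a graph on $v$ vertices. Over a field of characteristic two, its Orlik–Solomon algebra $\mathcal A(F)$ is the commutative algebra with a degree-one generator $e_{ab}$ for each edge. The relations are $e_{ab}^2=0$ and
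$$\sum_{c\in C}\ \prod_{c'\in C\setminus\{c\}}e_{c'}=0\qquad\text{for the edge set $C$ of each cycle.}$$
We use three standard facts [22, Chapters 2–3].

- **(A1)** The dimension of $\mathcal A(F)$ is the number of acyclic orientations of $F$, which is at most $v!$.
- **(A2)** We have $\mathcal A(F)=\bigoplus_\pi\bigotimes_{B\in\pi}\mathcal A_B$, summed over partitions of the vertices into connected blocks. Here $\mathcal A_B$ is the part of $\mathcal A(F[B])$ of degree $|B|-1$. Multiplication by $e_{ab}$ kills the summand of $\pi$ if $a,b$ share a block, and otherwise merges their blocks.
- **(A3)** There is a derivation $\partial$ with $\partial e_{ab}=1$.

Multiplication by any $\omega=\sum\lambda_{ab}e_{ab}$ is a differential. By (A3), $\partial(\omega u)+\omega\,\partial u=(\sum\lambda_{ab})u$ for all $u$. The complex is therefore acyclic if $\sum\lambda_{ab}\ne0$.

For a spanning subgraph $H\subseteq F$, put $\omega_H=\sum_{ab\in H}e_{ab}$. Let $U$ be the variety $\{x:x_a\ne x_b\text{ for all }ab\in F\}$, and put
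$$S(F,H)=\sum_{x\in U(\mathbb F_p)}\ \prod_{ab\in H}\chi(x_a-x_b).$$

**Lemma 1.** *If $(\mathcal A(F),\omega_H)$ vanishes below $h$, then $|S(F,H)|\le v!\,p^{v-h/2}$.*

*Proof.* We run the modular argument of [8, 23] in étale cohomology over $\overline{\mathbb F}_p$. Let $\mathcal L$ be the rank-one $\mathbb Z_2$-sheaf on $U$ given by the sign character of the double cover $y^2=\prod_{ab\in H}(x_a-x_b)$. Write $b_i=\dim\mathrm H^i(U,\mathcal L\otimes\mathbb Q_2)$.

By Deligne's theorem [9, §3.3], the Frobenius eigenvalues on $\mathrm H^j_c(U,\mathcal L\otimes\mathbb Q_2)$ have modulus at most $p^{j/2}$. The trace formula and Poincaré duality give
$$|S(F,H)|\le\sum_ib_i\,p^{v-i/2}.$$

The ring $\mathrm H^*(U,\mathbb F_2)$ is $\mathcal A(F)$, with $e_{ab}$ the Kummer class of $x_a-x_b$. This is the Orlik–Solomon theorem, whose proof applies in the étale setting (see [22, Chapter 5] and [17]). Indeed, each relation is pulled back from an affine variety of dimension smaller than its degree, and so it holds. Bijectivity then follows by induction on the edges, using deletion–restriction and the Gysin sequence.

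Let $\delta$ be the connecting map of $0\to\mathbb F_2\to\mathcal L/4\to\mathbb F_2\to0$. Then $\delta(1)$ is the class of the double cover, namely $\omega_H$. The map $\delta$ is linear over $\mathrm H^*(U,\mathbb Z/4)$, and the Kummer classes lift to that ring. Hence $\delta$ is multiplication by $\omega_H$.

Finally, $R\Gamma(U,\mathcal L)$ is a finite direct sum of shifts of $\mathbb Z_2$ and of complexes $\mathbb Z_2\xrightarrow{2^j}\mathbb Z_2$. Each summand of the first kind contributes one dimension to the cohomology of $\delta$. Thus $b_i\le\dim\mathrm H^i(\mathcal A(F),\omega_H)$, and (A1) finishes the proof. ∎

**The first vanishing range.** Let $\mathcal A^{\le m}(H)$ be the quotient of $\mathcal A(H)$ by the summands in (A2) that have a block of size greater than $m$. For $m=2$ this gives the cochain complex of the matching complex of $H$, whose connectivity for complete graphs is classical [4].

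**Lemma 2.** *Let $H$ be any graph. For $m\in\{2,3\}$, the complex $(\mathcal A^{\le m}(H),\omega_H)$ vanishes below $\frac{m-1}{m+1}\tau(H)$. The complex $(\mathcal A(H),\omega_H)$ vanishes below $\tau(H)/2$.*

*Proof.* Adjoin independent indeterminates $\lambda_{ab}$ to the field, which does not affect vanishing. Let $\omega'=\sum_{ab\in H}\lambda_{ab}e_{ab}$.

*Step 1: the differentials $\omega_H$ and $\omega'$ give isomorphic complexes on $\mathcal A^{\le m}(H)$.* We define a linear automorphism $\psi_B$ of $\mathcal A_B$ for every connected $B$ with $|B|\le3$. For a singleton, take the identity. For an edge $ab$, take multiplication by $\lambda_{ab}$.

If $|B|=3$, then $H[B]$ is a triangle or a path, and its complex is acyclic for both differentials. For $\omega'$ this follows from (A3), and the same is true for $\omega_H$ on a triangle, since $3\ne0$. For a path, the complex is a tensor product of two acyclic one-edge complexes.

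So each differential identifies $\mathcal A_B$ with the degree-one part of $\mathcal A(H[B])$ modulo the image of $1$. The rescaling $e_{ab}\mapsto\lambda_{ab}e_{ab}$ carries the first image to the second. It therefore induces an automorphism $\psi_B$ compatible with the differentials. The maps $\bigotimes_{B\in\pi}\psi_B$ now intertwine every merger that produces a block of size at most three, as required.

*Step 2: a filtration.* Call a block *large* if its size exceeds $m$. Give a partition the weight $\sum_{B\text{ large}}(|B|-1)$. A merger increases the weight unless the resulting block is not large. For either differential, the associated graded complex of $\mathcal A(H)$ is therefore
$$\bigoplus_{\mathcal B}\Big(\bigotimes_{B\in\mathcal B}\mathcal A_B\Big)\otimes\mathcal A^{\le m}\Big(H-\bigcup\mathcal B\Big).\tag{5}$$
Here $\mathcal B$ ranges over families of disjoint large connected blocks, and the differential acts on the last factor. If $\mathcal B$ covers $b$ vertices, the first factor has degree at least $\frac m{m+1}b$.

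*Step 3: induction on $v(H)$.* Write $\tau=\tau(H)$. If $H$ has no edges there is nothing to prove. Otherwise $(\mathcal A(H),\omega')$ is acyclic by (A3). Let $\mathcal J$ be the kernel of its projection to $\mathcal A^{\le m}(H)$. Then
$$\mathrm H^i(\mathcal A^{\le m}(H),\omega')\cong\mathrm H^{i+1}(\mathcal J,\omega').$$
The graded pieces of $\mathcal J$ are the terms of (5) with $\mathcal B\ne\emptyset$. If the group above is nonzero, the induction hypothesis gives, for some $b\ge m+1$,
$$i+1\ge\frac m{m+1}b+\frac{m-1}{m+1}(\tau-b)\ge1+\frac{m-1}{m+1}\tau.$$
Together with Step 1, this proves the first assertion.

For the second, use (5) with $m=3$ and the differential $\omega_H$. Each term vanishes below $\frac34b+\frac12(\tau-b)\ge\tau/2$. ∎

**The second vanishing range.** Here each vertex of an independent set contributes a full degree.

**Lemma 3.** *Suppose $V(H)=R\sqcup I$, where $I$ is independent and contains no isolated vertex. Let $F=H\cup K_R$, where $K_R$ is the complete graph on $R$. Then $(\mathcal A(F),\omega_H)$ vanishes below $|I|+\tau(H[R])/3$.*

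*Proof.* For $i\in I$, let $Q_i\subseteq R$ be its neighborhood. Let $E_i$ be the span of $1$ and the $e_{ia}$ with $a\in Q_i$, and put $\omega_i=\sum_{a\in Q_i}e_{ia}$. The triangle relation reads $e_{ia}e_{ib}=e_{ab}(e_{ia}+e_{ib})$. It shows that the multiplication map
$$\mathcal A(K_R)\otimes\bigotimes_{i\in I}E_i\longrightarrow\mathcal A(F)$$
is onto. Both sides have dimension $|R|!\prod_i(1+|Q_i|)$ by (A1), so the map is bijective.

For distinct $a,b\in Q_i$, let $\nu^i_{ab}$ be the operator on $E_i$ that sends both $e_{ia}$ and $e_{ib}$ to $e_{ia}+e_{ib}$ and kills the other basis vectors. For other pairs in $R$, set $\nu^i_{ab}=0$. Multiplication by $\omega_H$ is then the total differential $d_0+d_1$ of a double complex. The map $d_0$ is the tensor product differential given by $1\mapsto\omega_i$ on each $E_i$, and
$$d_1=\sum_{\{a,b\}\subseteq R}e_{ab}\otimes T_{ab},\qquad T_{ab}=\mathbb 1[ab\in H]\,\mathrm{Id}+\sum_{i\in I}\nu^i_{ab}.$$

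In characteristic two we have $(\nu^i_{ab})^2=0$ and $\nu^i_{ab}\omega_i=0$. Also $\nu^i_{ab}\nu^i_{cd}=0$ for disjoint pairs $ab$ and $cd$, and operators with different $i$ commute. Hence $T_{ab}$ is invertible when $ab\in H$, and it commutes with $T_{cd}$ for disjoint pairs.

Since each $\omega_i$ is nonzero, the cohomology of $d_0$ is $\mathcal A(K_R)\otimes W$, where $W$ is concentrated in degree $|I|$. The operators $T_{ab}$ descend to $W$. It remains to show that $(\mathcal A(K_R)\otimes W,d_1)$, graded by its first factor, vanishes below $\tau(H[R])/3$.

Filter by weight as before, now calling a block large unless it is a singleton or an edge of $H$. In the associated graded complex, the large blocks are fixed, and the remaining blocks describe a matching $\mathfrak m$ in $H[R]$. The differential adds an edge $ab$ to $\mathfrak m$ and applies $T_{ab}$.

The invertible substitution $\mathfrak m\otimes y\mapsto\mathfrak m\otimes\prod_{ab\in\mathfrak m}T_{ab}\,y$ removes these operators from the differential. The graded pieces are thus isomorphic to
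$$\Big(\bigotimes_{B\in\mathcal B}\mathcal A_B\Big)\otimes\mathcal A^{\le2}\Big(H[R]-\bigcup\mathcal B\Big)\otimes W,$$
where the spaces $\mathcal A_B$ refer to $K_R$. If $\mathcal B$ covers $b$ vertices, the first factor has degree at least $b/2$. By Lemma 2, the piece vanishes below $b/2+(\tau(H[R])-b)/3\ge\tau(H[R])/3$. ∎

**The first exponent.** We prove by induction on $v$ that every graph $H$, with isolated vertices allowed, satisfies
$$|t(H)|\le v^{2v}p^{v-\tau(H)/4}.\tag{6}$$
The case $v=1$ is trivial. Sorting the points in $S(H,H)$ by their equal coordinates gives
$$S(H,H)=\sum_\pi t(H/\pi).$$
Here $\pi$ ranges over partitions into independent sets, and $H/\pi$ joins two blocks when an odd number of edges run between them. The partition into singletons contributes $t(H)$.

At most $(v^2/2)^c$ partitions have $v-c$ blocks. For each of them, at most $2c$ vertices lie in nonsingleton blocks, so $\tau(H/\pi)\ge\tau(H)-2c$. The exponent in (6) for $H/\pi$ is therefore at most $v-\tau(H)/4$. Lemmas 1 and 2 and the induction hypothesis give
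$$|t(H)|\le\Big(v!+v^{2v}\sum_{c=1}^{v-1}2^{-c}\Big)p^{v-\tau(H)/4}.$$
Since $v!\le2^{1-v}v^{2v}$, this proves (6).

**The second exponent.** Let $H$ be a pattern, let $I$ be a maximum independent set, and let $R=V(H)\setminus I$. We may assume $v\le p$, since otherwise $t(H)=0$. Note that $\tau(H[R])\ge v-2\alpha$.

Fix distinct values $x_a$ for $a\in R$. For $B\subseteq I$, let $Q_B$ be the set of vertices with an odd number of neighbors in $B$, and put $f_B(y)=\prod_{a\in Q_B}\chi(y-x_a)$. By Möbius inversion on the partitions of $I$, the sum over the variables in $I$ equals
$$\sum_\pi c_\pi\prod_{B\in\pi}\ \sum_{y\notin\{x_a:\,a\in R\}}f_B(y),\qquad\text{where }\sum_\pi|c_\pi|=\alpha!.$$

If $Q_B=\emptyset$, the inner sum is $p-|R|$. This forces $|B|\ge2$, because $H$ has no isolated vertices. Otherwise the inner sum is
$$\sum_{y\notin\{x_a:\,a\in Q_B\}}f_B(y)\ -\sum_{a\in R\setminus Q_B}f_B(x_a).$$
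The first sum corresponds to a new vertex with neighborhood $Q_B$. Each term of the second sum toggles the edges of $H[R]$ between one vertex $a$ and $Q_B$, which lowers the vertex cover number by at most one.

For each $\pi$, expand the product into at most $v^\alpha$ terms. Multiply by the factors from $H[R]$ and sum over the $x_a$. Consider a term with $c_0$ blocks having $Q_B=\emptyset$, $c_1$ new vertices and $c_2$ toggles, so that $2c_0+c_1+c_2\le\alpha$. It equals $\pm(p-|R|)^{c_0}S(F',H')$ for a pair $(F',H')$ covered by Lemma 3. By Lemma 1, its modulus is at most $v!$ times $p$ to the power
$$c_0+|R|+\frac{c_1}2-\frac{\tau(H[R])-c_2}6\ \le\ |R|+\frac\alpha2-\frac{v-2\alpha}6\ =\ v-\frac{v+\alpha}6.$$
Since $\alpha!\,v^\alpha v!\le v^{3v}$, we obtain
$$|t(H)|\le v^{3v}p^{v-(v+\alpha)/6}.\tag{7}$$

Inequalities (6) and (7) give the first bound in Theorem 4. The saving in the exponent is at least $v/5$: use (6) when $\alpha\le v/5$, and (7) when $\alpha\ge v/5$. ∎

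### 3.5 Proof of Theorem 5

**Lower bound.** Let $D=(\epsilon\log n)^2/16$. A pattern with at most $D$ edges has $v\le2D$ vertices. For large $n$, Theorem 4 gives $\mathsf N(H)\le v^6p^{8/5}\le n^{1-\epsilon}$.

For every $x\in(0,1]$, the number of graphs on $v$ vertices with at most $D$ edges is at most $x^{-D}(1+x)^{v^2/2}$. Taking $x=\min(1,D/v^2)$ and using $\log y\le y-1$ bounds this by $\exp(2v\sqrt D)=n^{\epsilon v/2}$. Hence (4) is at most $\sum_{v\ge2}(3n^{-\epsilon/2})^v=o(1)$.

**Upper bound.** Write $p=a^2+b^2$ with $a,b>0$ and $a$ odd. We use the classical evaluation (see [11] and [21])
$$\sum_{x,y\in\mathbb F_p}\chi\big(xy(x-1)(y-1)(x-y)\big)=4a^2-2p=2(a^2-b^2).$$
The summand of $t(K_4)$ is invariant under affine maps, because $K_4$ has six edges. Moving two of the points to $0$ and $1$ gives $t(K_4)=2p(p-1)(a^2-b^2)$.

In $t(K_5)$, fix the fifth point $c$, and substitute $x_i=c+1/(y_i-c)$ for the other four. Each $y_i-c$ then occurs to the power $-4$ and disappears under $\chi$. What remains is the sum for $K_4$ over quadruples avoiding $c$. Summing over $c$,
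$$t(K_5)=(p-4)\,t(K_4)=2p(p-1)(p-4)(a^2-b^2).$$

Call $p$ exceptional if $|a^2-b^2|<p/\log^2p$. Since $a+b\ge\sqrt p$, this forces $|a-b|<\sqrt p/\log^2p$. Counting pairs $(a,b)$ shows that there are $O(y/\log^2y)$ exceptional primes up to $y$, so they have relative density zero.

For all other primes, $\mathsf N(K_5)=\Omega(p^{8/5}(\log p)^{-4/5})$. With Theorem 4 this gives $\theta(\Gamma)=8/5$. If $n^{5/8}\log n\le p\le n$, then $\mathsf N(K_5)/n\to\infty$, and Theorem 1(a) applies. ∎

### 3.6 Proof of Proposition 1

Both constructions are random. Markov's inequality and a diagonal argument over the patterns turn the moment bounds below into deterministic sequences.

Given $\vartheta\in[1,2]$, place a clique on $m=\lfloor k^{\vartheta/2}\rfloor$ vertices and choose the other pairs uniformly at random. A pair of injections contributes to $\mathbb E\,t(H)^2$ only if both use the same vertices outside the clique. Hence, for a fixed pattern,
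$$\mathbb E\,t(H)^2=O\Big(\sum_{j=0}^vk^jm^{2(v-j)}\Big)=O(k^{\vartheta v}).$$
This gives $\theta\le\vartheta$. Also $t(K_2)=m(m-1)+O_{\mathbb P}(k)$, so $\theta=\vartheta$.

For the second claim, put $\ell=2r+1$. Choose $\Gamma$ uniformly subject to $\prod_{i\le\ell}\mathbf M_{ij}=1$ for every $j>\ell$. Any $2r$ vertices span a uniformly random graph, because they omit a vertex of $[\ell]$. Thus $\mathbb E\,t(H)^2\le v!\,k^v$ for patterns with $v\le r$, and $\theta_r=1$.

Now consider $K_{\ell,2d}$ for a fixed $d>\ell$. Fix the image $\zeta$ of the side of size $\ell$, and let $Y=\sum_{j\notin\zeta}\prod_{i\in\zeta}\mathbf M_{ij}$. By Möbius inversion, the sum over the other side is $Y^{2d}$ plus terms $O(|Y|^sk^u)$ with $s+2u\le2d$ and $s<2d$. It is therefore at least $-O(k^d)$. For $\zeta=[\ell]$ it equals $(k-\ell)_{2d}$. Hence
$$t(K_{\ell,2d})\ge(k-\ell)_{2d}-O(k^{\ell+d}),$$
so $\theta\ge4d/(2d+\ell)$. Letting $d\to\infty$ gives $\theta=2$. ∎

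## 4 Conclusion and Outlook

Within polynomials of bounded treewidth, the detection threshold of every planted induced subgraph is determined by its signed counts of bounded size, and a polynomial-time test attains it. For Paley graphs of almost every prime order the threshold is $n^{5/8+o(1)}$, with a lower bound against all polynomials of degree up to $c\log^2n$.

Several problems remain open. Our general bounds leave a factor $n^\epsilon$ and assume that $q$ is fixed. We have not treated recovery, whose threshold may be different: for the Paley graph, the count of five-cliques through a given vertex exceeds its null fluctuations only at $p\approx n^{2/3}$. Finally, it would be valuable to derive hardness beyond $\sqrt n$, for any structure, by reduction from the planted clique conjecture.
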